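\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}
\title{\bf Identifying common shocks in matrix distributions:\\ a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common-shock phase-type distribution describes two risks through two Markov chains that move together on $e$ shared phases and then independently on $s$ individual phases. We determine, for every $(e,s)$ and in both discrete and continuous time, whether the joint law of the risks identifies the unobserved common shock. For generic parameters, $(e,s)$ is the minimal order of the law. Among representations of that order, the law of the shock is generically unique if and only if $e\ge s+2$, or $(e,s)=(3,2)$, or $\min\{e,s\}=1$. When $e\ge s+2$, the two individual transition matrices are also generically unique up to relabeling. When $e=s+1\ge4$, there are generically finitely many candidate shock laws, and more than one on an open set of parameters. When $2\le e\le s$, the numerator of the transform of the shock is generically locally arbitrary, apart from its total mass. The model has dimension $\min\{s^2+2es,\,2s^2+es+e-1\}$. With three or more risks, every order is generically identifiable. For generic bivariate laws in discrete time, we deduce a likelihood ratio limit, consistent selection among finitely many orders, and asymptotic normality of the estimated shock above the threshold.
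\end{abstract}

\section{Introduction}

Phase-type distributions are absorption times of finite Markov chains, and much of their appeal in insurance comes from the combination of flexibility and explicit matrix formulas (see \cite{BN17}). Their representations are far from unique \citep{OC89,Ry96}. This does little harm when only the fitted distribution is used. It becomes a real difficulty when part of the hidden chain is given a meaning of its own.

Common-shock models are a case in point. They write two claim counts or losses as $Z+V_1$ and $Z+V_2$, where $Z$ is attributed to events that affect both lines of business (e.g.\ \cite{Ho64,LM03}). Extending the constructions of \cite{Bl23} and \cite{BY23}, \cite{BCPW25} introduced the common-shock discrete phase-type (CDPH) class. There, $Z$ is the time that two Markov chains spend together in a set of $e$ shared phases, and $V_1,V_2$ are the times they then spend separately in a set of $s$ individual phases. A continuous-time version is studied by \cite{BPY25}. In their data analysis, \cite{BCPW25} obtain similar shock distributions from three fitted models. They leave open whether this reflects a real shock or only a good approximation, and they set aside information criteria because the representations are not identifiable. Behind both points is the question of what the observable law says about $Z$.

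The classical identification results do not answer it. If $Z,V_1,V_2$ are independent and their characteristic functions do not vanish, the lemma of \cite{Ko67} recovers their laws up to location. This corresponds to $s=1$. For $s\ge2$ the three variables are independent only given the phase in which the chains separate. Latent class models of this kind can be identified from three conditionally independent observations through the theorem of \cite{Kr77}, as in \cite{AMR09}, whereas two observations do not suffice in general \citep{HZ03}. Here there are three conditionally independent variables, but only two sums of them are observed.

In this paper we settle generic identifiability for all orders $(e,s)$. The answer changes along the line $e=s+1$. Above it, a generic law determines the distribution of the shock, and even the two individual transition matrices up to relabeling, among all its representations of minimal order. Below it, if $e\ge2$, a generic law does not even determine the mean of the shock. On the line there are generically finitely many candidates, and generic uniqueness holds exactly when $s\le2$. The orders $(2,1)$, $(3,2)$ and $(4,3)$ used by \cite{BCPW25} all lie on this line. The first two are generically identifiable and the third is not.

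Besides this classification, we compute the dimension of the model, show that the threshold disappears for three or more risks, and derive consequences for maximum likelihood estimation. The proofs treat the joint transform as a three-way tensor that is known only on a surface. For global uniqueness we use the tangential contact method of \cite{CC02} and \cite{CO12}, in a second-order form like that of \cite{COV14}. The main new step is a limit in which the second risk runs on a much slower clock. In this limit the required rank conditions can be checked by hand for all orders at once, and a second solution on the critical line can be written down explicitly.

Section \ref{sec:model} states the main theorem and reduces it to a question about polynomials. Section \ref{sec:proof} proves it. Section \ref{sec:multi} treats more than two risks, Section \ref{sec:est} concerns estimation, and Section \ref{sec:concl} concludes.

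\section{The identification problem}\label{sec:model}

\subsection{Background on common-shock phase-type distributions}

Let $\mathcal{E}$ and $\mathcal{S}=\{1,\dots,s\}$ be disjoint sets of $e\ge1$ and $s\ge1$ phases. Two chains start in the same phase of $\mathcal{E}$, drawn from the row vector $\bm{\alpha}$. They move together within $\mathcal{E}$ according to $\bm{P}$, and into $\mathcal{S}$ according to $\bm{U}$. Let $\tau_{1,2}$ be the time at which they enter $\mathcal{S}$, called the \emph{common shock}, and let $J$ be the phase entered. From then on they move independently according to subprobability matrices $\bm{Q}_1$ and $\bm{Q}_2$, and terminate at times $\tau_1$ and $\tau_2$. The law of $(\tau_1,\tau_2)$ is the CDPH distribution of \cite{BCPW25}, and we call $(e,s)$ its \emph{order}.

Put $\bm{T}=\bm{P}-\bm{I}$ and $\bm{T}_k=\bm{Q}_k-\bm{I}$. In continuous time the construction is the same, with subintensity matrices $\bm{T},\bm{T}_1,\bm{T}_2$ and a matrix of rates $\bm{U}$. In both cases $\bm{T}\one+\bm{U}\one=\bm{0}$, and the exit vectors are $\bm{t}_k=-\bm{T}_k\one$. To treat the two cases together, write
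\[
x\oplus y:=x+y+\kappa xy,\qquad \kappa=1\text{ in discrete time},\quad \kappa=0\text{ in continuous time}.
\]
For $x,y>0$, let $L(x,y)$ be $\mathbb{E}[(1+x)^{-\tau_1}(1+y)^{-\tau_2}]$ in discrete time and $\mathbb{E}[\exp(-x\tau_1-y\tau_2)]$ in continuous time. Univariate transforms are defined likewise. Conditioning on $J$, as in Corollary 2.2 of \cite{BCPW25}, gives
\begin{equation}\label{eq:L}
L(x,y)=\sum_{j=1}^s a_j(x)\,b_j(y)\,c_j(x\oplus y),
\end{equation}
where
\[
\bm{a}(x)=(x\bm{I}-\bm{T}_1)^{-1}\bm{t}_1,\qquad
\bm{b}(y)=(y\bm{I}-\bm{T}_2)^{-1}\bm{t}_2,\qquad
\bm{c}(u)=\bm{\alpha}(u\bm{I}-\bm{T})^{-1}\bm{U}.
\]
The transform of the common shock is $c(u):=\sum_jc_j(u)$. We denote by $A$, $B$ and $C$ the monic characteristic polynomials of $\bm{T}_1$, $\bm{T}_2$ and $\bm{T}$, and by $\cP_n$ the $n$-dimensional space of polynomials of degree less than $n$.

\subsection{Definitions and main result}

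Let $\Theta=\Theta(e,s)$ be the set of parameters $\theta=(\bm{\alpha},\bm{T},\bm{U},\bm{T}_1,\bm{T}_2)$ in which every initial, transition and exit probability (or rate) allowed above is strictly positive. It is an open convex subset of an affine space. A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial, and hence on an open set of full measure.

A \emph{representation of order $(e,s)$} of a law is any point of the closure of $\Theta(e,s)$ under which $(\tau_1,\tau_2)$ has that law. Competing representations may therefore have zero entries and need not be generic. The \emph{latent law} of a representation is the law of $(J,\tau_{1,2},\tau_1-\tau_{1,2},\tau_2-\tau_{1,2})$.

\begin{theorem}\label{th:main}
Fix $e,s\ge1$, in discrete or continuous time, and let $\theta\in\Theta(e,s)$ be generic. Every representation of the law of $(\tau_1,\tau_2)$ has at least $e$ shared and at least $s$ individual phases. Its representations of order $(e,s)$ all have the same $A,B,C$, and the following statements hold for them.
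\begin{enumerate}
\item[(i)] If $e\ge s+2$, or $(e,s)=(3,2)$, or $s=1$, they all have the same latent law and the same matrices $\bm{T}_1,\bm{T}_2$, up to one relabeling of $\mathcal{S}$.
\item[(ii)] If $e=s+1$ and $s\ge3$, they have finitely many latent laws. For all $\theta$ in a nonempty open subset of $\Theta$, at least two different laws of $\tau_{1,2}$ occur.
\item[(iii)] If $2\le e\le s$, their shock transforms have the form
\begin{equation}\label{eq:free}
c(u)+\frac{u\rho(u)}{C(u)},\qquad \rho\in\cP_{e-1},
\end{equation}
and every sufficiently small real $\rho\in\cP_{e-1}$ occurs.
\item[(iv)] If $e=1$, they all have the same law of $\tau_{1,2}$.
\end{enumerate}
\end{theorem}

In case (iii), taking $\rho(0)\neq0$ changes $\mathbb{E}[\tau_{1,2}]$.

\begin{remark}\normalfont
Some restriction on the order is unavoidable. In discrete time, every CDPH law has a representation of order $(e+s^2,2s+1)$ whose common shock is $\min\{\tau_1,\tau_2\}-1$. To see this, run the pair of chains one step ahead. Regard the states in $\mathcal{E}\cup(\mathcal{S}\times\mathcal{S})$ as shared, regard the $2s+1$ states in which at least one chain has terminated as individual, and delay each termination by one step. Theorem \ref{th:main} uses the minimal order, which is itself determined by a generic law.
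\end{remark}

\subsection{Reduction to polynomials}

Define the numerators $p_j=Aa_j\in\cP_s$, $q_j=Bb_j\in\cP_s$ and $r_j=Cc_j\in\cP_e$. They satisfy
\begin{equation}\label{eq:norm}
p_j(0)=A(0),\qquad q_j(0)=B(0),\qquad \textstyle\sum_jr_j(0)=C(0),
\end{equation}
and these three numbers are nonzero for $\theta\in\Theta$. For any $w=(p_j,q_j,r_j)_{j\le s}$ in $\cW:=(\cP_s\times\cP_s\times\cP_e)^s$, put
\[
F_w(x,y,u):=\sum_{j=1}^sp_j(x)q_j(y)r_j(u),\qquad N_w(x,y):=F_w(x,y,x\oplus y).
\]
For the tuple $w=w(\theta)$ of numerators we then have
\begin{equation}\label{eq:LN}
L(x,y)=\frac{N_w(x,y)}{A(x)B(y)C(x\oplus y)},\qquad c(u)=\frac{F_w(0,0,u)}{A(0)B(0)C(u)}.
\end{equation}
A \emph{rescaling} of $w$ multiplies $p_j,q_j,r_j$, for each $j$, by three constants with product one. It does not change $F_w$. Let $\varphi(\theta):=(A,B,C,w(\theta))$. This is a polynomial map into the affine space $\Xi$ defined by \eqref{eq:norm}. The first lemma shows that positivity of the parameters places no local restriction on these coordinates.

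\begin{lemma}\label{lem:coord}
Let $\theta\in\Theta$ be such that $(p_j)$ and $(q_j)$ are bases of $\cP_s$, and the entries of $\bm{\pi}(u):=\bm{\alpha}\adj(u\bm{I}-\bm{T})$ are a basis of $\cP_e$. Then $\varphi(\theta)$ determines $\bm{T}_1$ and $\bm{T}_2$. Moreover, $\varphi$ has a smooth right inverse on a neighborhood of $\varphi(\theta)$ in $\Xi$, which takes values in $\Theta$ and sends $\varphi(\theta)$ to $\theta$. The hypothesis holds for generic $\theta$.
\end{lemma}

\begin{proof}
Let $\bm{p}$ be the column of the $p_j$. The identity
\[
x\bm{p}(x)-A(x)\bm{t}_1=\bm{T}_1\bm{p}(x)
\]
shows that $\bm{t}_1$ is the coefficient of $x^{s-1}$ in $\bm{p}$, and then determines $\bm{T}_1$. For nearby $(A',\bm{p}')$, use the same identity to define $\bm{t}_1'$ and $\bm{T}_1'$. Setting $x=0$ gives $\bm{t}_1'=-\bm{T}_1'\one$. Also $(x\bm{I}-\bm{T}_1')^{-1}\bm{t}_1'=\bm{p}'/A'$. The entries of $\bm{p}'$ have no common zero, so $A'$ is the characteristic polynomial of $\bm{T}_1'$. The same argument applies to $\bm{T}_2$.

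For nearby $(C',\bm{r}')$, keep $\bm{\pi}$ fixed and define $\bm{T}',\bm{U}'$ by $u\bm{\pi}-C'\bm{\alpha}=\bm{\pi}\bm{T}'$ and $\bm{r}'=\bm{\pi}\bm{U}'$. As before, $C'$ is the characteristic polynomial of $\bm{T}'$, and $\bm{\alpha}(u\bm{I}-\bm{T}')^{-1}\bm{U}'=\bm{r}'/C'$. Now pass to
\begin{equation}\label{eq:doob}
(\bm{\alpha}\bm{D},\ \bm{D}^{-1}\bm{T}'\bm{D},\ \bm{D}^{-1}\bm{U}'),\qquad \bm{D}:=\diag\bigl(-(\bm{T}')^{-1}\bm{U}'\one\bigr).
\end{equation}
This leaves the transform unchanged and makes the row sums zero, and $\bm{\alpha}\bm{D}\one=1$ by \eqref{eq:norm}. The resulting parameter is close to $\theta$, so it lies in $\Theta$.

For the last claim one example suffices. Given distinct negative numbers $\xi_1,\dots,\xi_n$, let
\begin{equation}\label{eq:M}
\bm{M}(\xi_1,\dots,\xi_n):=\bm{\Delta}\bigl(\bm{I}-\tfrac1{2n}\one\one^\intercal\bigr),\qquad \bm{\Delta}=\diag(\xi_1,\dots,\xi_n).
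\end{equation}
Its off-diagonal entries and its exit vector $-\frac12\bm{\Delta}\one$ are positive. By the Sherman--Morrison formula, the $j$th entries of both $\adj(x\bm{I}-\bm{M})\bm{\Delta}\one$ and $\one^\intercal\adj(x\bm{I}-\bm{M})$ are nonzero multiples of $\prod_{i\ne j}(x-\xi_i)$. These polynomials form a basis. So we may take $\bm{\alpha}$ uniform and $\bm{T},\bm{T}_1,\bm{T}_2$ of the form \eqref{eq:M} with all $\xi_i>-1$.
\end{proof}

Any real $w$ near such a $w(\theta)$ satisfies \eqref{eq:norm} after a rescaling and a small change of $C(0)$. The rescalings of the tuples $w(\theta)$ therefore cover an open subset of $\cW$. Consequently, a property of $w$ that is invariant under rescaling and holds generically in $\cW$ also holds for generic $\theta$.

\begin{lemma}\label{lem:den}
For generic $\theta$, the first fraction in \eqref{eq:LN} is in lowest terms. Any representation of the same law has order $(e',s')$ with $e'\ge e$ and $s'\ge s$. If $(e',s')=(e,s)$, it has the same $A$, $B$, $C$ and $N_w$.
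\end{lemma}

\begin{proof}
The denominator has fixed degree, so having a common factor with $N_w$ is a Zariski closed condition. It does not hold on all of $\Xi$: fix a generic $w$, choose $A,B,C$ with nonzero constant terms so as to avoid the finitely many factors of $N_w$, and meet \eqref{eq:norm} by rescaling $w$ and multiplying all $r_j$ by one constant. We may also assume that $A(-1)B(-1)C(-1)\neq0$.

The irreducible factors of the denominator then have the forms $x-\xi$, $y-\xi$ and $x\oplus y-\xi$, with $\xi\ne-1$. This denominator divides the denominator $A'(x)B'(y)C'(x\oplus y)$ of any other representation. Comparing factors gives $A\mid A'$, $B\mid B'$ and $C\mid C'$, and the claims follow.
\end{proof}

It remains to decide to what extent $N_w$ determines $w$. If $F_w$ were known, the following special case of the theorem of \cite{Kr77} would apply. See Theorem 1 of \cite{LP23} for a statement over any field.

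\begin{lemma}[Kruskal]\label{lem:kr}
Let $s\ge2$, let $(p_j)$ and $(q_j)$ be bases of $\cP_s$, and let $r_1,\dots,r_s$ be pairwise linearly independent vectors. Every expression of $\sum_jp_j\otimes q_j\otimes r_j$ as a sum of at most $s$ product tensors consists of these same $s$ terms.
\end{lemma}

\section{Identifiability of the common shock}\label{sec:proof}

Until Subsection \ref{sub:end} we assume $e,s\ge2$. Polynomials may have complex coefficients, except where we construct parameters in $\Theta$. In a product $pqr$, the three factors are functions of $x$, $y$ and $u$, respectively.

\subsection{Tangent spaces and a slow second risk}

Let $\cV:=\cP_s\otimes\cP_s\otimes\cP_e$ and $\cV':=\cP_{s-1}\otimes\cP_{s-1}\otimes\cP_{e-1}$, viewed as spaces of polynomials in $(x,y,u)$, and put
\[
g_\eta:=u-x-\eta y-\kappa\eta^2xy .
\]
The polynomial $g_1=u-x\oplus y$ has degree one in each variable. Hence
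\begin{equation}\label{eq:ker}
N_w=N_{w'}\quad\Longleftrightarrow\quad F_w-F_{w'}\in g_1\cV'.
\end{equation}
For $\eta\ne0$, the substitution $(x,y,u)\mapsto(\eta x,\eta^2y,\eta u)$ turns $g_1$ into $\eta g_\eta$. It preserves $\cV$, $\cV'$, the set of products and the line $x=y=0$. All nonzero values of $\eta$ therefore give the same algebraic problem, and we shall compute in the limit $g_0=u-x$.

The image of the differential of $w\mapsto F_w$ is
\[
\cT(w):=\sum_j\bigl(\cP_s\,q_jr_j+p_j\,\cP_s\,r_j+p_jq_j\,\cP_e\bigr).
\]
Call $w$ \emph{nondegenerate} if it satisfies the hypotheses of Lemma \ref{lem:kr}. Each element of $\cV$ can then be written uniquely as $\sum_{i,j}m_{ij}(u)p_i(x)q_j(y)$, and
\begin{equation}\label{eq:T}
\cT(w)=\bigl\{(m_{ij}):\ m_{ij}\in\spn(r_i,r_j)\text{ for all }i\ne j\bigr\}.
\end{equation}
Thus $\dim\cT(w)=s(2s+e-2)$, and
\begin{equation}\label{eq:count}
\dim\cV-\dim\cV'-\dim\cT(w)=(s-1)(e-s-1).
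\end{equation}
This count is the source of the threshold. Write $\cT_\eta(w):=\cT(w)+g_\eta\cV'$. For a given $\eta$, we call a nondegenerate $w$
\begin{itemize}
\item \emph{regular} if $\cT(w)\cap g_\eta\cV'=\{0\}$;
\item \emph{free} if the following linear map is onto:
\begin{equation}\label{eq:freemap}
\cT(w)\times\cV'\to\cV\times\cP_{e-1},\qquad (G,W)\mapsto\bigl(G+g_\eta W,\ W(0,0,\cdot)\bigr);
\end{equation}
\item \emph{rigid at $j$} if it is regular and the conditions
\begin{equation}\label{eq:rigid}
p\,(\dot qr_j+q_j\dot r),\quad q\,(\dot pr_j+p_j\dot r),\quad r\,(\dot pq_j+p_j\dot q)\ \in\ \cT_\eta(w)
\end{equation}
for all $p,q\in\cP_s$ and $r\in\cP_e$ force $(\dot p,\dot q,\dot r)\in\cP_s\times\cP_s\times\cP_e$ to consist of multiples of $p_j,q_j,r_j$.
\end{itemize}
Each property defines a Zariski open set of pairs $(w,\eta)$. The first two are maximal rank conditions. For the third, $\cT_\eta(w)$ has constant dimension on the regular set, and rigidity says that the linear system \eqref{eq:rigid} has a solution space of the least possible dimension, three. A nonempty Zariski open set contains a point with $\eta\neq0$, which the substitution above carries to $\eta=1$. Hence \emph{if one $w$ has one of these properties for $\eta=0$, then generic $w$ has it for $\eta=1$}.

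Our examples use distinct nodes $\xi_1,\dots,\xi_s$, the polynomial $\omega(x):=\prod_i(x-\xi_i)$, and
\begin{equation}\label{eq:lag}
p_i(x)=\frac{\omega(x)}{x-\xi_i},\qquad (q_j)\text{ a basis of monic polynomials of degree }s-1.
\end{equation}
Then $\cV'$ consists of the polynomials $W=\sum W_{ij}(u)p_iq_j$ with $W_{ij}\in\cP_{e-1}$ whose row and column sums all vanish. Since $(u-x)p_i=(u-\xi_i)p_i-\omega(x)$, such a $W$ satisfies
\begin{equation}\label{eq:g0}
g_0W=\sum_{i,j}(u-\xi_i)W_{ij}(u)\,p_iq_j .
\end{equation}
The off-diagonal entries determine $W$, and they are subject only to the balance equations
\begin{equation}\label{eq:bal}
\sum_{i\ne k}(W_{ik}-W_{ki})=0,\qquad k=1,\dots,s.
\end{equation}
These describe a vector-valued circulation on the complete directed graph. The next proof splits that graph into $s$ stars, in the spirit of the spanning tree criterion for body-bar frameworks of \cite{Ta84}.

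\begin{lemma}\label{lem:star}
Let $e\ge s+1$, assume \eqref{eq:lag}, and let $r_i=(u-\xi_i)h_i$, where $h_1,\dots,h_s\in\cP_{e-1}$ are linearly independent and $h_j(\xi_i)\neq0$ for $i\ne j$. Then $w$ is regular for $\eta=0$. Consequently, generic $w$ is regular for $\eta=1$.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $r_i(\xi_i)=0\ne r_j(\xi_i)$, so $w$ is nondegenerate. Suppose that $g_0W\in\cT(w)$. By \eqref{eq:T} and \eqref{eq:g0}, $(u-\xi_i)W_{ij}$ is a combination of $r_i$ and $r_j$ for $i\neq j$. Evaluating at $\xi_i$ shows that $r_j$ does not occur, so $W_{ij}$ is a multiple of $h_i$. The row sums vanish, so $W_{ii}$ is also a multiple of $h_i$. The column sums vanish and the $h_i$ are independent, so $W=0$.
\end{proof}

\subsection{Few shared phases}

\begin{proposition}\label{pr:free}
If $2\le e\le s$, then generic $w$ is free for $\eta=1$.
\end{proposition}

\begin{proof}
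By \eqref{eq:count}, the dimension of the domain of \eqref{eq:freemap} exceeds that of its target by $s(s-e)$. It suffices to find a nondegenerate $w$ for which the kernel has this dimension when $\eta=0$.

Use \eqref{eq:lag} with $\xi_1=0$ and $q_j=(y+j-1)^{s-1}$. Then
\[
W(0,0,\cdot)=p_1(0)\sum_{j\ge2}q_j(0)W_{1j},
\]
and all coefficients in this sum are nonzero. Choose $r_1\in\cP_e$, and $r_i=(u-\xi_i)h_i$ with $h_i\in\cP_{e-1}$ for $i\ge2$, such that
\begin{itemize}
\item $r_1,\dots,r_s$ span $\cP_e$, and $h_2,\dots,h_s$ span $\cP_{e-1}$;
\item $r_1(0)\ne0$, and $r_j(\xi_i)\neq0$ for $i\ne j$.
\end{itemize}
The first condition holds for $r_1=1$ and $h_i=u^{\min\{i,e\}-2}$. The second holds for $r_1=h_i=1$. Both therefore hold for a generic choice, and $w$ is then nondegenerate.

For $i\ne j$, the polynomials $f\in\cP_{e-1}$ with $(u-\xi_i)f\in\spn(r_i,r_j)$ form a line $\Lambda_{ij}$. If $i\ge2$, it is spanned by $h_i$. The line $\Lambda_{1j}$ is spanned by $(r_j-r_j(0)r_1/r_1(0))/u$, and these $s-1$ polynomials span $\cP_{e-1}$. By \eqref{eq:T}, \eqref{eq:g0} and \eqref{eq:bal}, the kernel of \eqref{eq:freemap} is isomorphic to the kernel of
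\begin{align*}
\bigoplus_{i\ne j}\Lambda_{ij}&\to\Bigl\{(f_k)\in\cP_{e-1}^{\,s}:\sum_kf_k=0\Bigr\}\times\cP_{e-1},\\
(W_{ij})&\mapsto\Bigl(\Bigl(\sum_{i\ne k}(W_{ik}-W_{ki})\Bigr)_{k},\ \sum_{j\ge2}q_j(0)W_{1j}\Bigr).
\end{align*}
This map is onto. Indeed, the entries $W_{1j}$ can produce any value of the last coordinate. For each $i\ge2$, the entries $W_{ij}$ leave that coordinate unchanged and add $(\lambda_kh_i)_k$ to the first, where $\lambda$ is an arbitrary vector with sum zero. Since the $h_i$ span $\cP_{e-1}$, every value of the first coordinate is reached. The kernel thus has dimension $s(s-1)-s(e-1)=s(s-e)$.
\end{proof}

\subsection{Many shared phases}

Regularity gives only local uniqueness. For global uniqueness we need rigidity.

\begin{lemma}\label{lem:rigid}
If $s\ge3$ and $e\ge s+2$, then for $\eta=1$ generic $w$ is rigid at every $j$.
\end{lemma}

\begin{proof}
By symmetry it suffices to find one $w$ that is rigid at $j=1$ for $\eta=0$. Use \eqref{eq:lag}, and take distinct numbers $z_1,\dots,z_s$ different from the nodes. For a rational function $f$ without poles at these points put $\ell(f):=\sum_mf(z_m)$, and define
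\[
H:=\{h\in\cP_{s+1}:\ell(h)=0\},\qquad h_1:=\prod_m(u-z_m)\in H.
\]
The space $H\subset\cP_{e-1}$ has dimension $s$. Complete $h_1$ to a generic basis $h_1,\dots,h_s$ of $H$, and let $r_i=(u-\xi_i)h_i$. Since $h_1$ vanishes at no node, neither does any $h_j$. So $w$ is regular by Lemma \ref{lem:star}.

The functional $h\mapsto\ell(h/(u-\xi_1))$ vanishes at $h_1$, but not on all of $H$, because $1/(z_m-\xi_1)$ is not constant in $m$. It is therefore not proportional on $H$ to $h\mapsto h(\xi_1)$. By genericity, the numbers
\[
\nu_k:=\frac{\ell\bigl(h_k/(u-\xi_1)\bigr)}{h_k(\xi_1)}
\]
satisfy $\nu_2\ne\nu_3$.

For $i\ne j$ define $\partial_{ij}:\cP_e\to\cP_{e-1}$ by
\[
\partial_{ij}f:=\frac{f-f(\xi_i)\,r_j/r_j(\xi_i)}{u-\xi_i}.
\]
It sends $r_j$ to $0$, $r_i$ to $h_i$, and $(u-\xi_i)W_{ij}$ to $W_{ij}$. By \eqref{eq:T}, \eqref{eq:g0} and \eqref{eq:bal}, every $(m_{ij})\in\cT_0(w)$ satisfies
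\begin{equation}\label{eq:test}
\sum_{i\ne k}(\partial_{ik}m_{ik}-\partial_{ki}m_{ki})\in H,\qquad k=1,\dots,s.
\end{equation}

Let $\dot p=\sum\beta_kp_k$, $\dot q=\sum\gamma_kq_k$ and $\dot r$ satisfy \eqref{eq:rigid} with $j=1$. Fix $k\ne1$. Apply \eqref{eq:test} to the third expression in \eqref{eq:rigid}, with $r=(u-\xi_1)(u-\xi_k)f$ and $f\in\cP_s$. This gives
\[
\ell\Bigl(\bigl[\gamma_k(u-\xi_k)-\beta_k(u-\xi_1)\bigr]f\Bigr)=0\qquad\text{for all }f\in\cP_s.
\]
The bracket must vanish at every $z_m$, so $\beta_k=\gamma_k=0$. Thus $\dot p$ and $\dot q$ are multiples of $p_1$ and $q_1$.

The first two conditions in \eqref{eq:rigid} now say that $p_kq_1\dot r$ and $p_1q_k\dot r$ lie in $\cT_0(w)$. By \eqref{eq:test},
\begin{equation}\label{eq:rdot}
\partial_{k1}\dot r\in H\quad\text{and}\quad\partial_{1k}\dot r\in H,\qquad k\ne1.
\end{equation}
We have $r_k/(u-\xi_1)=h_k+(\xi_1-\xi_k)h_k/(u-\xi_1)$ and $r_k(\xi_1)=(\xi_1-\xi_k)h_k(\xi_1)$. Applying $\ell$ to the second relation in \eqref{eq:rdot} therefore gives
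\[
\ell\bigl(\dot r/(u-\xi_1)\bigr)=\nu_k\,\dot r(\xi_1),\qquad k\neq1.
\]
As $\nu_2\ne\nu_3$, we obtain $\dot r(\xi_1)=0$ and $\ell(\dot r/(u-\xi_1))=0$. Then $\dot r/(u-\xi_1)=\partial_{12}\dot r\in H$, so $\deg\dot r\le s+1$.

Since $r_1$ vanishes at every $z_m$, the first relation in \eqref{eq:rdot} gives $\ell(\dot r/(u-\xi_k))=0$ for $k\ne1$ as well. The Cauchy matrix $(1/(z_m-\xi_k))_{m,k}$ is invertible, so $\dot r(z_m)=0$ for all $m$. Thus $\dot r$ vanishes at all $s+1$ roots of $r_1$, and is a multiple of $r_1$.
\end{proof}

We shall use the trisecant lemma \citep[Proposition 2.6]{CC02}: if an irreducible complex projective variety of dimension $m$ spans $\mathbb{P}^n$ and $s\le n-m$, then the span of $s$ generic points of the variety contains no other point of it.

\begin{proposition}\label{pr:unique}
Suppose that $s\ge3$ and $e\ge s+2$, or that $s=2$ and $e\ge3$. For generic $w$, every $w'\in\cW$ with $N_{w'}=N_w$ is obtained from $w$ by relabeling and rescaling.
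\end{proposition}

\begin{proof}
\emph{The case $s\ge3$.} Let $\mathcal{R}\subset\cV$ be the set of nonzero products $pqr$. It is a smooth irreducible variety of dimension $2s+e-2$. Up to rescaling, a tuple with nonzero entries is a point of $\mathcal{R}^s$. Write $N_w=\sum_jN_j$, where $N_j=p_j(x)q_j(y)r_j(x\oplus y)$, and let $X$ be the Zariski closure of $\{N_w:w\in\cW\}$. By \eqref{eq:ker}, the map $\mathcal{R}^s\to X$ has injective differential at regular points. Hence $\dim X=\dim\mathcal{R}^s$, and at a regular point the $N_j$ are linearly independent.

Call $w\in\mathcal{R}^s$ \emph{good} if it is rigid at every $j$, none of its entries vanishes at $-1$, and the only polynomials $p(x)q(y)r(x\oplus y)$ with $pqr\in\mathcal{R}$ in $\spn(N_1,\dots,N_s)$ are multiples of single $N_j$. The closure of the set of all such polynomials is, projectively, an irreducible variety of dimension $m=2s+e-3$. It spans a projective space of dimension at least $s(m+1)-1\ge m+s$. By Lemma \ref{lem:rigid} and the trisecant lemma, generic $w$ is good.

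The images of the tuples that are not good, the sums of fewer than $s$ terms, and the singular points of $X$ all lie in a subvariety of $X$ of smaller dimension. So for generic $w$, the point $N_w$ is smooth on $X$, and every $w'$ with $N_{w'}=N_w$ is good. Fix such a $w'$. The map $\mathcal{R}^s\to X$ is a local biholomorphism at both $w$ and $w'$.

For $\lambda\in\mathbb{C}^s$ near $(1,\dots,1)$ there is therefore a holomorphic family of good tuples $w'(\lambda)$, passing through $w'$, with
\[
N_{w'(\lambda)}=\sum_j\lambda_jN_j .
\]
The tangent space of $X$ at this point can be computed from either decomposition. Multiplying $r_j$ by $\lambda_j$ does not change $\cT(w)$. Hence $\cT_1(w'(\lambda))=\cT_1(w)$ for all such $\lambda$. This fixed space contains
\[
p\,q_j'(\lambda)r_j'(\lambda),\qquad p_j'(\lambda)\,q\,r_j'(\lambda),\qquad p_j'(\lambda)q_j'(\lambda)\,r
\]
for all $p,q,r$, and so it contains their derivatives in $\lambda$. These are the conditions \eqref{eq:rigid} at $w'(\lambda)$. By rigidity, each derivative of each entry of $w'(\lambda)$ is a multiple of that entry. The entries thus change only by scalar factors.

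It follows that $\sum_j\lambda_jN_j\in\spn(N_1',\dots,N_s')$ for an open set of $\lambda$, so every $N_j$ lies in this span. As $w'$ is good, $N_j$ is a multiple of some $N_k'$. Both families are linearly independent and have the same sum, so $N_j=N_j'$ after relabeling. Unique factorization, as in Lemma \ref{lem:den}, shows that $w'$ is a rescaling of $w$.

\emph{The case $s=2$.} Write $F_w=F_{00}+F_{10}x+F_{01}y+F_{11}xy$, with coefficients in $R:=\spn(r_1,r_2)$. By \eqref{eq:ker}, $F_{w'}=F_w+g_1\rho(u)$ with $\rho\in\cP_{e-1}$. The four coefficients change by $u\rho$, $-\rho$, $-\rho$ and $-\kappa\rho$. So $F_{10}-F_{01}$ and $F_{11}-\kappa F_{10}$ do not change.

These two polynomials arise by applying two independent linear functionals to the products $p_1q_1$ and $p_2q_2$, so for generic $w$ they span $R$. Then $\spn(r_1',r_2')=R$, and both $\rho$ and $u\rho$ lie in $R$. If $\rho\ne0$, then $R=\rho\,\cP_2$. This is impossible when $r_1,r_2$ are coprime of degree $e-1\ge2$. Hence $F_{w'}=F_w$, and Lemma \ref{lem:kr} applies.
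\end{proof}

\subsection{The critical order}

On the line $e=s+1$ we construct a second solution. A complex or signed solution would not be enough, so the construction is arranged to keep both solutions near one strictly positive parameter.

\begin{proposition}\label{pr:crit}
Let $s\ge3$ and $e=s+1$. There is a nonempty open subset of $\Theta$ on which every parameter has a counterpart in $\Theta$ with the same law of $(\tau_1,\tau_2)$ and a different law of $\tau_{1,2}$.
\end{proposition}

\begin{proof}
All polynomials in this proof are real. Let $\Theta^c$ be the continuous-time parameter set. Fix distinct negative numbers $\xi_0,\xi_1,\dots,\xi_s$. Let $l_1,\dots,l_s\in\cP_s$ be the Lagrange polynomials, with $l_j(\xi_i)=\delta_{ij}$ for $1\le i\le s$. The index $j+1$ is read cyclically in $\{1,\dots,s\}$.

\emph{Step 1: a positive base point.} We find $\theta_0\in\Theta^c$ that satisfies the hypothesis of Lemma \ref{lem:coord}, and for which $w(\theta_0)$ is a rescaling of a tuple $w_0$ of the form
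\begin{equation}\label{eq:base}
p_j=l_j,\qquad q_j\text{ monic of degree }s-1,\qquad r_j=\sigma_j(u-\xi_0)\,l_{j+1}(u),\quad\sigma_j\ne0.
\end{equation}
Take $\bm{T}_1=\bm{T}_2=\bm{M}(\xi_1,\dots,\xi_s)$ from \eqref{eq:M}. Index $\mathcal{E}$ by $0,\dots,s$. Start with $\bm{\alpha}$ uniform, $\bm{T}=\bm{M}(\xi_0,\dots,\xi_s)$, and the matrix $\bm{U}$ whose $j$th column is the unit vector with index $j+1$. The numerators then have the required form.

Replace this triple by $(\bm{\alpha}\bm{S}^{-1},\bm{S}\bm{T}\bm{S}^{-1},\bm{S}\bm{U})$, where $\bm{S}=\bm{I}+\delta\one\one^\intercal$ and $\delta>0$ is small. Now $\bm{\alpha}$, $\bm{U}$ and the off-diagonal entries of $\bm{T}$ are strictly positive. The eigenvalues of $\bm{T}$ still have negative real parts, so $-\bm{T}^{-1}\bm{U}\one$ is positive. Apply \eqref{eq:doob} and normalize $\bm{\alpha}$. These operations multiply all $r_j$ by one constant and preserve the basis property of $\bm{\pi}$. This gives $\theta_0$.

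\emph{Step 2: two solutions for $\eta=0$.} Keep $p_j,q_j$ as in \eqref{eq:base}. Let $r_j=(u-\xi_j)h_j$, where $(h_j)$ is a basis of $\cP_s$ and the matrix $\bm{K}=(r_j(\xi_i))_{i,j}$ is invertible. Its diagonal is zero. Define
\[
p_k':=\sum_jK_{kj}\,p_j,\qquad r_k':=\sum_j(\bm{K}^{-1})_{jk}\,r_j .
\]
Then
\begin{equation}\label{eq:two}
\sum_kp_k'(x)r_k'(u)=\sum_jp_j(x)r_j(u),\qquad r_k'(\xi_i)=\delta_{ik},\qquad p_k'(\xi_k)=0.
\end{equation}
So $p_k'(x)r_k'(x)$ vanishes at $\xi_1,\dots,\xi_s$ and has degree at most $2s-1$. It thus lies in $\omega\cP_s$. The polynomials $p_j(x)r_j(x)$ are nonzero multiples of $\omega h_j$ and form a basis of this space. Define $\bm{G}$ by
\[
p_k'(x)r_k'(x)=\sum_jG_{kj}\,p_j(x)r_j(x).
\]
Setting $u=x$ in \eqref{eq:two} shows that the columns of $\bm{G}$ sum to one. If $\bm{G}$ is invertible, the polynomials $q_k':=\sum_j(\bm{G}^{-1})_{jk}\,q_j$ are therefore monic of degree $s-1$.

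The difference $F_{w'}-F_w$ vanishes for $u=x$ by the definition of the $q_k'$. Its coefficient of $y^{s-1}$ vanishes by \eqref{eq:two}. Hence
\begin{equation}\label{eq:second}
F_{w'}=F_w+g_0W\qquad\text{for some }W\in\cV'.
\end{equation}

\emph{Step 3: both solutions can be close to $w_0$.} First take $r_j=\sigma_j(u-\zeta_j)l_{j+1}(u)$. The determinant of $(h_j)$ is a polynomial in $(\zeta_j)$. It is nonzero at $\zeta_j=\xi_{j+1}$, where $h_j$ is a nonzero multiple of $l_j$. So we can choose all $\zeta_j$ arbitrarily close to $\xi_0$ with $(h_j)$ a basis. The nonzero entries of $\bm{K}$ are then exactly the $K_{j+1,j}$. Consequently $\bm{G}$ is a permutation matrix, and $w'$ is a relabeled rescaling of $w$.

Now perturb the $h_j$ slightly, so that all off-diagonal entries of $\bm{K}$ are nonzero. By continuity, Step 2 still applies and $w'$ is close to $w_0$ after relabeling and rescaling. The tuple $w$ is regular for $\eta=0$ by Lemma \ref{lem:star}. Each $p_k'$ now involves $s-1\ge2$ of the $p_j$, so $F_{w'}\ne F_w$ by Lemma \ref{lem:kr}. Thus $W\neq0$.

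A translation $(x,y,u)\mapsto(x+x_0,y+y_0,u+x_0)$ preserves $g_0$, $\cV'$ and regularity. After a small one, we may assume that $W(0,0,\cdot)\ne0$. Finally, multiply all $r_j$, all $r_j'$ and $W$ by one constant close to $1$, so that $F_{w'}(0,0,0)=F_{w_0}(0,0,0)$. By Lemma \ref{lem:coord} there is $\theta'\in\Theta^c$ close to $\theta_0$ with $F_{w(\theta')}=F_{w'}$.

\emph{Step 4: passing to $\eta>0$.} Regularity and \eqref{eq:count} give $\cT(w)\oplus g_0\cV'=\cV$. Apply the implicit function theorem to \eqref{eq:second}. For all small $\eta>0$ and all $\theta$ in a neighborhood of $\theta'$, there are $(\tilde w,\tilde W)$ close to $(w,W)$ with
\[
F_{w(\theta)}=F_{\tilde w}+g_\eta\tilde W,\qquad \tilde W(0,0,\cdot)\ne0.
\]
Since $g_\eta$ vanishes at the origin, a rescaling of $\tilde w$ satisfies \eqref{eq:norm} with the polynomials $A,B,C$ of $\theta$. By Lemma \ref{lem:coord}, these data come from some $\tilde\theta\in\Theta^c$ close to $\theta_0$.

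For any parameter put $\theta^\eta:=(\bm{\alpha},\eta\bm{T},\eta\bm{U},\eta\bm{T}_1,\eta^2\bm{T}_2)$. For small $\eta$, both $\theta^\eta$ and $\tilde\theta^\eta$ lie in $\Theta$, in discrete time as well. By \eqref{eq:L}, the joint transform of $\theta^\eta$ at $(\eta x,\eta^2y)$ is the value of $F_{w(\theta)}(x,y,u)/(A(x)B(y)C(u))$ on the surface $g_\eta=0$. So $\theta^\eta$ and $\tilde\theta^\eta$ give the same law of $(\tau_1,\tau_2)$. By \eqref{eq:LN}, their shock transforms at $\eta u$ differ by
\[
\frac{u\,\tilde W(0,0,u)}{A(0)B(0)C(u)}\not\equiv0 .
\]
For fixed $\eta$, the parameters $\theta^\eta$ fill an open set.
\end{proof}

\subsection{Proof of the main theorem and dimension of the model}\label{sub:end}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lemma \ref{lem:den} gives the statements about the order and about $A,B,C$. It also shows that all representations of order $(e,s)$ have the same $N_w$.

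(i) If $s=1$, then $p_1=A(0)$ and $q_1=B(0)$, and $N_w$ determines $r_1$. Otherwise Proposition \ref{pr:unique} determines $w$ up to relabeling and rescaling, and \eqref{eq:norm} fixes the scales. Hence $\bm{a},\bm{b},\bm{c}$ are determined, and with them the latent law. Lemma \ref{lem:coord} gives $\bm{T}_1$ and $\bm{T}_2$.

(ii) By Lemma \ref{lem:star}, the map $\mathcal{R}^s\to X$ in the proof of Proposition \ref{pr:unique} is a dominant map between varieties of equal dimension. Its generic fiber is therefore finite, and a generic $N_w$ is not a sum of fewer than $s$ terms. By \eqref{eq:norm}, each point of the fiber gives at most one latent law. The second claim is Proposition \ref{pr:crit}.

(iii) Every shock transform has a numerator in $\cP_e$ with value $C(0)$ at zero, so it has the form \eqref{eq:free}. By Proposition \ref{pr:free}, the real map $(w',W)\mapsto(F_{w'}+g_1W,\,W(0,0,\cdot))$ is a submersion at $(w(\theta),0)$. For small $\rho$ we can therefore solve
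\[
F_{w'}+g_1W=F_{w(\theta)},\qquad W(0,0,\cdot)=-A(0)B(0)\rho,
\]
with $w'$ close to $w(\theta)$. A rescaling of $w'$ satisfies \eqref{eq:norm} with the same $A,B,C$, so it comes from a parameter in $\Theta$ by Lemma \ref{lem:coord}. By \eqref{eq:LN}, this parameter has the same joint transform as $\theta$ and has shock transform \eqref{eq:free}.

(iv) If $e=1$, then $c(u)=C(0)/C(u)$.
\end{proof}

By Lemma \ref{lem:den}, a generic law carries the same information as $\psi(\theta):=(A,B,C,N_{w(\theta)})$. We define the \emph{dimension of the model} as the generic rank of the polynomial map $\psi$.

\begin{proposition}\label{pr:dim}
For all $e,s\ge1$, the model of order $(e,s)$ has dimension
\[
D(e,s)=\min\{s^2+2es,\ 2s^2+es+e-1\}.
\]
\end{proposition}

\begin{proof}
Let $X$ again be the closure of $\{N_w\}$. If $e\ge s+1$, then $\dim X=s(2s+e-2)$. This is Lemma \ref{lem:star} for $s\ge2$ and is clear for $s=1$. If $2\le e\le s$, Proposition \ref{pr:free} gives $\dim X=\dim\cV-\dim\cV'=s^2+(e-1)(2s-1)$. The last expression is also correct for $e=1$, where $N_w$ is an arbitrary element of $\cP_s\otimes\cP_s$. The polynomials $A,B,C$ add $2s+e$ coordinates, subject to the single relation $N_w(0,0)=A(0)B(0)C(0)$. So the dimension is $\dim X+2s+e-1$, and \eqref{eq:count} shows that this is the stated minimum.
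\end{proof}

For the orders $(2,1)$, $(3,2)$ and $(4,3)$ the dimensions are $5$, $16$ and $33$. The corresponding numbers of free matrix entries are $7$, $22$ and $45$.

\section{More than two risks}\label{sec:multi}

Let $d$ chains move together in $\mathcal{E}$ and then independently in $\mathcal{S}$, with matrices $\bm{T}_1,\dots,\bm{T}_d$. Generic parameters, representations and latent laws are defined as before. A third risk removes the threshold.

\begin{proposition}
Let $d\ge3$ and $e,s\ge1$, in discrete or continuous time. For generic parameters, all representations of order $(e,s)$ of the law of $(\tau_1,\dots,\tau_d)$ have the same latent law and the same $\bm{T}_1,\dots,\bm{T}_d$, up to one relabeling of $\mathcal{S}$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:den}, applied to pairs of risks, determines all characteristic polynomials. For $s=1$ the claim follows from Theorem \ref{th:main}, so let $s\ge2$. For any three risks, with numerators $p_j,q_j,o_j$, the law then determines
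\[
N(x,y,z)=\sum_jp_j(x)q_j(y)o_j(z)\,r_j\bigl(v+(1+\kappa v)x\bigr),\qquad v:=y\oplus z.
\]
Let $\lambda_j$ be the coefficient of $x^{s+e-2}$ in $p_j(x)r_j(x)$. The coefficient of $x^{s+e-2}$ in $N$ is $(1+\kappa v)^{e-1}\sum_j\lambda_jq_jo_j$.

If $\kappa=1$, then $N(-1,y,z)=\sum_j\mu_jq_jo_j$ with $\mu_j=p_j(-1)r_j(-1)$. If $\kappa=0$, the coefficient of $x^{s+e-3}$ in $N$ is $\sum_j\mu_jq_jo_j+(e-1)v\sum_j\lambda_jq_jo_j$, where now $\mu_j$ is the coefficient of $x^{s+e-3}$ in $p_j(x)r_j(x)$. In both cases $N$ determines the tensor $\sum_jq_j\otimes o_j\otimes(\lambda_j,\mu_j)$. Generically the ratios $\mu_j/\lambda_j$ are distinct, because each can be varied through $p_j$ alone. Lemma \ref{lem:kr} and \eqref{eq:norm} then determine the pairs $(q_j,o_j)$ up to relabeling.

This applies to every pair of risks. The relabelings agree, because the $s$ numerators of any one risk are distinct. So all $\bm{T}_k$ are determined, by Lemma \ref{lem:coord}.

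Finally, suppose that $(r_j')$ also gives $N$ and differs from $(r_j)$. Let $m$ be the largest degree among the $r_j-r_j'$. Comparing coefficients of $x^{s-1+m}$ gives a nontrivial linear relation among the products $q_jo_j$, since every $p_j$ has degree $s-1$. This is impossible, so $r_j'=r_j$ for all $j$.
\end{proof}

\section{Estimation for bivariate CDPH random variables}\label{sec:est}

We return to two risks in discrete time. Let $f_\theta$ be the joint probability mass function, and let $\mathcal{L}_n(\theta)$ be the log-likelihood of $n$ independent observations. It attains its maximum on the compact closure of $\Theta(e,s)$. Let $\hat\theta_n$ be a measurable choice of global maximizer.

\begin{proposition}\label{pr:est}
Let the true parameter $\theta_*\in\Theta(e,s)$ be generic.
\begin{enumerate}
\item[(a)] For all $e,s$, the statistic $2\{\mathcal{L}_n(\hat\theta_n)-\mathcal{L}_n(\theta_*)\}$ converges in law to $\chi^2$ with $D(e,s)$ degrees of freedom.
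\item[(b)] In the cases of Theorem \ref{th:main}(i), and after relabeling $\mathcal{S}$, the vector $\sqrt n\,\{\varphi(\hat\theta_n)-\varphi(\theta_*)\}$ is asymptotically centered normal. The same holds for the resulting estimators of $\bm{Q}_1$, $\bm{Q}_2$, and each probability and moment of $\tau_{1,2}$.
\item[(c)] Let $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$. From a fixed finite set of orders containing $(e,s)$, select an order $(e',s')$ that maximizes $\max\mathcal{L}_n-\lambda_nD(e',s')$. Then $(e,s)$ is selected with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{proof}
Summing over paths shows that $f_\theta(n_1,n_2)$ is a polynomial with nonnegative coefficients, of degree at most $n_1+n_2$, in the initial, transition and exit probabilities. It is continuous and at most one on the closure of $\Theta$. Near $\theta_*$ these probabilities are bounded away from zero. There, $|\log f_\theta|=O(n_1+n_2)$, the derivatives of $f_\theta$ of order $k\le3$ are $O((n_1+n_2)^kf_\theta)$, and the tails are uniformly geometric.

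By Wald's consistency theorem \citep[Theorem 5.14]{vdV98}, the distance from $\hat\theta_n$ to the set of representations of the true law tends to zero in probability. By Lemma \ref{lem:den}, $\psi(\hat\theta_n)\to\psi(\theta_*)$ in probability. For generic $\theta_*$, the point $\psi(\theta_*)$ is smooth on the Zariski closure of $\psi(\Theta)$, and $\psi$ has rank $D=D(e,s)$ at $\theta_*$. So a small $D$-dimensional slice $\Gamma\subset\Theta$ through $\theta_*$ is mapped diffeomorphically onto a neighborhood of $\psi(\theta_*)$ in the real points of that closure. With probability tending to one, $\psi(\hat\theta_n)=\psi(\hat\gamma_n)$, where $\hat\gamma_n$ is a consistent maximizer of $\mathcal{L}_n$ on $\Gamma$.

The Fisher information on $\Gamma$ is nonsingular. Indeed, if the score in some direction vanishes, so does the derivative of $L=N/(ABC)$ in that direction. The fraction is in lowest terms, so $ABC$ divides its own derivative. That derivative has smaller degree and is thus zero. This gives $\dot N=0$ and
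\[
\frac{\dot A(x)}{A(x)}+\frac{\dot B(y)}{B(y)}+\frac{\dot C(x\oplus y)}{C(x\oplus y)}=0.
\]
Letting $x\to\infty$ gives $\dot B=0$. Likewise $\dot A=0$, and then $\dot C=0$. So $\dot\psi=0$ and the direction is zero.

The model on $\Gamma$ therefore satisfies the classical regularity conditions \citep[Theorem 5.41]{vdV98}. The estimator $\hat\gamma_n$ is asymptotically normal with covariance equal to the inverse information, and a second-order expansion of $\mathcal{L}_n$ gives (a). In the cases of (b), all points of a small enough $\Gamma$ are generic. Thus $\varphi(\hat\theta_n)=\varphi(\hat\gamma_n)$ up to relabeling, and the delta method gives (b).

For (c), first let $e'<e$ or $s'<s$. The true law has no representation of this order. The compactness argument in Wald's theorem then gives $\max\mathcal{L}_n\le\mathcal{L}_n(\theta_*)-\varepsilon n$ for some $\varepsilon>0$, with probability tending to one.

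For any fixed order there is a grid of $O(n^k)$ parameters, with $k$ constant, such that every $\theta$ has a grid point whose probabilities are all at least $1-1/n$ times those of $\theta$. By the degree bound and the law of large numbers, passing to the grid lowers the maximum of $\mathcal{L}_n$ by $O_{\mathbb{P}}(1)$. Each likelihood ratio against $\theta_*$ has mean at most one. Markov's inequality and a union bound give $\max\mathcal{L}_n\le\mathcal{L}_n(\theta_*)+O_{\mathbb{P}}(\log n)$. Since $D$ is strictly increasing in each argument, the penalty excludes every remaining order other than $(e,s)$.
\end{proof}

When $2\le e\le s$, Theorem \ref{th:main}(iii) shows that no estimator of $\mathbb{E}[\tau_{1,2}]$ is consistent throughout any nonempty open subset of $\Theta$.

\section{Conclusion}\label{sec:concl}

Whether the common shock of a bivariate phase-type model can be recovered depends on the balance between shared and individual phases. For generic laws represented at their minimal order, two more shared than individual phases always suffice. Fewer suffice only when $(e,s)=(3,2)$ or $\min\{e,s\}=1$. A third risk removes the restriction. A modeler who wants to interpret the fitted shock of two risks should therefore choose one of the identifiable orders, and check that the data do not support a smaller one.

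Three questions remain open. We have not computed the number of solutions on the critical line, nor decided whether a particular published fit of order $(4,3)$ has a second positive solution. We have not described the exceptional set in Theorem \ref{th:main}(i) explicitly for $s\ge3$. It would also be useful to have the corresponding classification when several risks separate in stages, so that different groups share different shocks.

\end{document}
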